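# SHARP DATA-PROCESSING INEQUALITIES FOR SPACE-ALTERNATING EM ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The asymptotic convergence of an expectation-maximization (EM) algorithm cannot become slower when its complete-data space is replaced by a less informative one. This paper determines how far that principle extends to the space-alternating generalized EM (SAGE) algorithm, which updates $p$ parameters in a cycle of $m$ steps, each with its own hidden-data space. We study the root-convergence factor $\rho$ at a regular interior maximum with nonsingular observed information. If the graph of couplings between steps is consistently ordered, then reducing the hidden data never increases $\rho$. For every other connected graph, the largest factor by which a reduction can divide $1-\rho$ has order $p^\beta$, where $\beta\in(0,1)$ is determined by a semidefinite program on the graph. When arbitrary couplings and overlapping parameter groups are allowed, this factor is within absolute constants of $m^2p^{1-2/m}$ for all $m\ge3$ and $p\ge4$. The lower bounds hold already for linear Gaussian models.

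## INTRODUCTION

EM algorithms [1] compute maximum-likelihood estimates by embedding the measurements in a hypothetical complete-data space, whose choice governs their speed. Fessler and Hero [2, Theorem 2] proved that processing the complete data through a parameter-free channel can only decrease the conditional Fisher information, and with it the root-convergence factor. This theorem motivated the SAGE algorithm [2, 3] and is a guiding principle for related multi-step methods [4, 5]. However, it covers only algorithms with one step per iteration.

For several steps, formulas for the rate are known [3, 4], and the splitting and ordering of steps can have unexpected effects [6, 7]. Comparison theorems for inexact block updates are available under sign conditions on the Hessian [8]. Without such conditions, one can compare the *norm* of a cycle with the average of its steps, with a loss of order $m^2$ [9–11]. But the asymptotic rate is the *spectral radius* of a nonsymmetric matrix, and it can be much better than the norm suggests. We know of no earlier result that determines the effect of data processing on that rate.

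In this paper we (i) extend the theorem of [2] without loss to all consistently ordered cycles, (ii) find the exact power of the dimension that is lost for every other connected coupling graph, and (iii) show that for unrestricted couplings and index sets the worst loss has order $m^2p^{1-2/m}$, uniformly in $m\ge3$ and $p\ge4$. In particular, two steps lose nothing, whereas three steps can lose a factor of order $p^{1/3}$ and no more.

Part (i) adapts Young's theory of consistent orderings [12]. Parts (ii) and (iii) are the main contribution. Numerical ranges have been used before to study products of projections, for example in [13]. Our use of sector angles, with fractional differentiation as the extremal example, was suggested by the theory of Volterra operators [14].

## SPACE-ALTERNATING ALGORITHM

Let $\ell(\theta)$, $\theta\in\mathbb R^p$, be the log-likelihood of a measurement $Y=y$. Let $S_1,\dots,S_m$ be nonempty, possibly overlapping index sets whose union is $\{1,\dots,p\}$. Let $E_j$ consist of the columns of the identity matrix indexed by $S_j$. A prime denotes transpose, a star denotes conjugate transpose, and $\rho(\cdot)$ denotes spectral radius. Norms are Euclidean or spectral, and $B\le C$ means that $C-B$ is nonnegative definite.

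**Definition 1.** *A random vector $X_j$ is an* admissible hidden-data space *for $S_j$ if the conditional law of $Y$ given $X_j$ does not depend on $\theta_{S_j}$. An admissible family $\tilde X=(\tilde X_1,\dots,\tilde X_m)$ is a* reduction *of an admissible family $X$ if, for each $j$, the conditional law of $\tilde X_j$ given $X_j$ and $Y=y$ does not depend on $\theta_{S_j}$.*

Step $j$ of SAGE replaces $\theta$ by $\theta+E_ju$, where $u$ maximizes $E\{\log f(X_j;\theta+E_ju)\mid y;\theta\}$. By Bayes' rule, this is equivalent to maximizing
$$\ell(\theta+E_ju)-D_j(u;\theta),\qquad D_j(u;\theta)\triangleq E\Big\{\log\frac{f(X_j|y;\theta)}{f(X_j|y;\theta+E_ju)}\,\Big|\,y;\theta\Big\}.\tag{1}$$
One iteration performs steps $1,\dots,m$ in order.

Throughout, we assume the usual regularity conditions at an interior local maximum $\hat\theta$:

- The functions $\ell$ and $D_j$ are twice continuously differentiable near $\hat\theta$ and $(0;\hat\theta)$, and $L\triangleq-\nabla^2\ell(\hat\theta)$ is positive definite.
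- The maximizer in (1) is continuously differentiable in $\theta$ near $\hat\theta$ and vanishes at $\hat\theta$.
- Derivatives may be taken under the integrals, so that $H_j\triangleq\nabla_u^2D_j(0;\hat\theta)$ is the conditional Fisher information of $X_j$ about $\theta_{S_j}$.

Since $u=0$ minimizes $D_j(u;\theta)$ for every $\theta$, the mixed derivative of $D_j$ vanishes there. Differentiating the stationarity condition for (1) then gives the known linearization [3, 4]. In the coordinates $L^{1/2}(\theta-\hat\theta)$, the Jacobian of one iteration is
$$T=M_m\cdots M_1,\qquad M_j=I-K_j,\qquad K_j=L^{1/2}E_j(E_j'LE_j+H_j)^{-1}E_j'L^{1/2}.\tag{2}$$
Here $0\le K_j\le I$, and $\sum_jK_j$ is positive definite because the index sets cover all parameters. Lemma 2 below shows that $\rho_X\triangleq\rho(T)<1$, so $\rho_X$ is the root-convergence factor [15, Theorem 10.1.4].

A tilde marks the quantities belonging to a reduction. The conditional score of $\tilde X_j$ is the conditional expectation of that of $X_j$ given $(\tilde X_j,y)$. Hence, as in [2],
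$$\tilde H_j\le H_j,\qquad\text{and so}\qquad \tilde K_j\ge K_j.\tag{3}$$
This is the only property of a reduction that our upper bounds use.

## SAGE CONVERGENCE RATE

In this section we state how (3) affects the rate. The answer depends on which steps are coupled.

**Definition 2.** *Let $G$ be a graph on $\{1,\dots,m\}$. A problem has* pattern $G$ *if $E_j'LE_k=0$ for all distinct nonadjacent $j,k$. The graph is* consistently ordered *if there are integer levels $h(j)$ such that $h(k)=h(j)+1$ for every edge with $j<k$.*

Equivalently, $G$ is consistently ordered if each of its cycles, when traversed, has as many ascents as descents. Examples include all graphs with $m\le2$, all trees, and bipartite graphs in which one side is updated first. The case $m=1$ of the following result is the rate comparison in [2, Theorem 2].

**Theorem 1:** *If the problem has a consistently ordered pattern, then $\rho_{\tilde X}\le\rho_X$ for every reduction $\tilde X$ of $X$.*

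Proof: By (2), $K_jK_k=0$ for distinct nonadjacent $j,k$, so $M_j$ and $M_k$ commute. Let the levels lie in $\{1,\dots,r\}$, and let $R_l$ be the product of the $M_j$ of level $l$. Sorting by level interchanges only commuting factors, so $T=R_r\cdots R_1$.

Put $B_0=I$ and $B_l=R_lR_{l-2}\cdots$. The matrix $B_{l-1}$ commutes with $R_{l+1},\dots,R_r$. Thus, for $1\le l<r$, the product $R_r\cdots R_{l+1}B_lB_{l-1}$ has the same spectrum as
$$B_{l-1}R_r\cdots R_{l+1}B_l=R_r\cdots R_{l+2}B_{l+1}B_l.$$
By induction, $\rho(T)=\rho(B_rB_{r-1})$.

Each of these two factors is a product of commuting nonnegative definite matrices. Each also equals $I-\sum K_j$, with the sum taken over levels of one parity. So (3) gives $0\le\tilde B_r\le B_r$ and $0\le\tilde B_{r-1}\le B_{r-1}$. Finally, for $B,C\ge0$,
$$\rho(BC)=\lambda_{\max}(B^{1/2}CB^{1/2})=\lambda_{\max}(C^{1/2}BC^{1/2}),$$
which is nondecreasing in each factor. □

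For other patterns, define the worst loss
$$\Phi_G(p)\triangleq\sup\frac{1-\rho_X}{1-\rho_{\tilde X}}.$$
The supremum is over all regular problems with $p$ parameters and pattern $G$, including the choice of index sets, and over all families $X$ with a reduction $\tilde X$. For the complete graph, which imposes no restriction, we write $\Phi_m(p)$.

**Theorem 2:** *For all $m\ge3$ and $p\ge4$,*
$$\tfrac1{800}\,m^2p^{1-2/m}\ \le\ \Phi_m(p)\ \le\ 1800\,m^2p^{1-2/m}.$$

To describe the exponent for a connected graph with $m\ge2$, let $\mathcal P_G$ be the cone of complex Hermitian $m\times m$ matrices $\Gamma\ge0$ with $\Gamma_{jk}=0$ for distinct nonadjacent $j,k$. Let $\mathbf 1$ be the vector of ones, and define
$$s(\Gamma)\triangleq2\sum_{j>k}\operatorname{Im}\Gamma_{jk},\qquad \sigma\triangleq\max\{s(\Gamma):\Gamma\in\mathcal P_G,\ \Gamma\mathbf 1=0,\ \operatorname{tr}\Gamma=1\}.\tag{4}$$
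The feasible set is compact and closed under complex conjugation. It contains $\Lambda/\operatorname{tr}\Lambda$, where $\Lambda$ is the graph Laplacian. Put
$$\alpha\triangleq\arctan\sigma,\qquad\beta\triangleq2\alpha/\pi.$$

**Theorem 3:** *Let $G$ be connected and not consistently ordered. Then $0<\beta<1$, and there is a constant $C_G$ such that, for all $p\ge m$,*
$$\tfrac1{230}(p/m)^\beta\ \le\ \Phi_G(p)\ \le\ C_G\,p^\beta.$$
*The lower bound holds even for linear Gaussian models with disjoint index sets, in which every $\tilde X_j$ equals $Y$ and $X$ differs from $\tilde X$ by one scalar hidden variable in the first step.*

Thus, among connected patterns, the hypothesis of Theorem 1 is necessary even for a loss that is bounded independently of $p$. When it fails, adding one hidden scalar can make exact block coordinate ascent asymptotically faster by a power of $p$.

## UPPER BOUNDS

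In this section and the next, $G$ is connected and not consistently ordered. This includes the complete graphs with $m\ge3$. We first record the properties of (4).

**Lemma 1:** *We have $\sigma>0$. There is a constant $\kappa>0$, depending only on $G$, such that*
$$|s(\Gamma)|\cos\alpha-\operatorname{tr}\Gamma\,\sin\alpha\le\kappa\sqrt{\operatorname{tr}\Gamma}\quad\text{whenever }\Gamma\in\mathcal P_G,\ \mathbf 1'\Gamma\mathbf 1=1.\tag{5}$$
*For the complete graph, $\alpha=\pi/2-\pi/m$, so $\beta=1-2/m$, and one may take $\kappa=2$.*

Proof: Take a cycle whose numbers of ascents and descents differ. Let $Z$ be the antisymmetric matrix with $Z_{jk}=1$ when the cycle passes from $k$ to $j$, and with zeros off the cycle. Then $Z\mathbf 1=0$, while $\Lambda$ is positive definite on $\mathbf 1^\perp$. For small real $t\ne0$, the matrix $\Lambda+itZ$ therefore lies in $\mathcal P_G$, annihilates $\mathbf 1$, and has $s\ne0$. Hence $\sigma>0$.

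For (5), let $r=\Gamma\mathbf 1$. Then $\|r\|^2\le\operatorname{tr}\Gamma$ and $\sum_j\operatorname{Im}r_j=0$. Consider the real-linear map $\Delta\mapsto\Delta\mathbf 1$ on Hermitian matrices with the zero pattern of $G$. Its range contains every vector whose imaginary parts sum to zero: the diagonal supplies the real parts, and imaginary entries on a spanning tree supply the imaginary parts. So some such $\Delta$ satisfies $\Delta\mathbf 1=r$ and $\|\Delta\|\le c_1\|r\|$.

The matrix $\Gamma-\Delta$ annihilates $\mathbf 1$ and is at least $-c_1\|r\|I$. Consequently
$$\Gamma_0=\Gamma-\Delta+c_2\|r\|\Lambda$$
lies in $\mathcal P_G$ and annihilates $\mathbf 1$, with $c_1,c_2$ depending only on $G$. Now (5) follows from $|s(\Gamma_0)|\le\sigma\operatorname{tr}\Gamma_0$ and $\|\Gamma_0-\Gamma\|=O(\sqrt{\operatorname{tr}\Gamma})$.

For the complete graph, write $s(\Gamma)=\operatorname{tr}(\Theta\Gamma)$, where $\Theta_{kj}=i\operatorname{sgn}(k-j)$. If $f_j=e^{2\pi ilj/m}$ with $1\le l<m$, then summing a geometric series gives
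$$\Theta f=\cot(\pi l/m)f+(\text{constant})\,\mathbf 1.$$
These vectors form an orthogonal basis of $\mathbf 1^\perp$. The compression of $\Theta$ to that space thus has both norm and largest eigenvalue equal to $\cot(\pi/m)$. Hence $\sigma=\cot(\pi/m)$.

Put $e=\mathbf 1/\sqrt m$ and $\Pi=I-ee'$. Since $e'\Theta e=0$, we have $\Theta=\Pi\Theta\Pi+ee'\Theta+\Theta ee'$. Also $\|\Theta e\|^2=(m^2-1)/3$ and $e'\Gamma e=1/m$. By the Cauchy–Schwarz inequality,
$$|s(\Gamma)|\le\sigma\operatorname{tr}\Gamma+2|e'\Gamma\Theta e|\le\sigma\operatorname{tr}\Gamma+2\sqrt{m\operatorname{tr}\Gamma/3}.$$
Multiply by $\cos\alpha=\sin(\pi/m)$, and note that $2\sqrt{m/3}\,\sin(\pi/m)\le2$ for $m\ge3$. □

The next lemma concerns one iteration. Its two inequalities come from standard telescoping arguments; compare [9] and [11, Section 5]. Recall that the numerical range of a matrix $A$ is the set of values $\xi^*A\xi$ over complex unit vectors $\xi$.

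**Lemma 2:** *Let $\lambda=\lambda_{\min}(\sum_jK_j)$. For any pattern, $\|T\|^2\le1-\lambda/m^2$, and $A\triangleq(I+T)(I-T)^{-1}$ satisfies $\|A\|\ge1/\lambda$. For pattern $G$, the numerical range of $A$ lies in*
$$\Omega\triangleq\{z:\operatorname{Re}z>0,\ \ |\operatorname{Im}z|\cos\alpha-\operatorname{Re}z\,\sin\alpha\le\kappa|z|^{1/2}\}.$$

Proof: For $x_0\in\mathbb C^p$, put
$$x_j=M_jx_{j-1},\qquad v_j=x_{j-1}-x_j=K_jx_{j-1},\qquad d_j=\|K_j^{1/2}x_{j-1}\|\ge\|v_j\|.$$
Then $v_j^*(x_{j-1}+x_j)=2d_j^2-\|v_j\|^2=\|x_{j-1}\|^2-\|x_j\|^2$. Summing gives
$$w\triangleq\|x_0\|^2-\|x_m\|^2\ \ge\ \sum_jd_j^2\ \ge\ \sum_j\|v_j\|^2.$$
Moreover $\|K_j^{1/2}x_0\|\le d_j+\sum_{k<j}\|v_k\|\le\sqrt{mw}$. Hence $\lambda\|x_0\|^2\le m^2w$, which is the bound on $\|T\|$.

Given a unit vector $\xi$, take $x_0=(I-T)^{-1}\xi$. Then $\xi=\sum_jv_j$ and, for each $j$,
$$A\xi=x_0+x_m=x_{j-1}+x_j+\sum_{k<j}v_k-\sum_{k>j}v_k.$$
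The Gram matrix $\Gamma_{jk}=v_j^*v_k$ lies in $\mathcal P_G$, and we obtain
$$\xi^*A\xi=w+is(\Gamma),\qquad \mathbf 1'\Gamma\mathbf 1=1,\qquad w\ge\operatorname{tr}\Gamma>0.\tag{6}$$
By (5), this value lies in $\Omega$. If $\xi$ is an eigenvector of $\sum_jK_j$ for $\lambda$, then $1=\sum_j\xi^*K_jx_{j-1}\le\sqrt{\lambda w}$. So $\|A\|\ge w\ge1/\lambda$. □

It remains to control $\|A\|$ by the eigenvalues of $A$, and this is where the dimension enters. We use the Crouzeix–Palencia theorem [16]: if $F$ is analytic near the numerical range of $A$, then $\|F(A)\|$ is at most $1+\sqrt2$ times the maximum of $|F|$ on that range.

**Lemma 3:** *If a $p\times p$ matrix $A$ has numerical range in $\Omega$, and $q\sin(\alpha/2)>\kappa$, then*
$$\|A\|\le10\,p^\beta\big(\sqrt{\rho(A)}+q\big)^2.$$

Proof: We first show that $|\arg(\sqrt z+q)|<\alpha/2$ on $\Omega$. By symmetry, let $z=re^{i\phi}$ with $0\le\phi<\pi/2$. We must show that
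$$\operatorname{Im}\{e^{-i\alpha/2}(\sqrt z+q)\}=\sqrt r\sin\tfrac{\phi-\alpha}2-q\sin\tfrac\alpha2$$
is negative. This is clear if $\phi\le\alpha$. Otherwise the first term is at most $\sqrt r\sin(\phi-\alpha)$, which is at most $\kappa$ by the definition of $\Omega$.

It follows that $\psi(z)=(\sqrt z+q)^{2/\beta}$ has positive real part on $\Omega$. Also $|z|\le|\psi(z)|^\beta$ there. List the eigenvalues $a_1,\dots,a_p$ of $A$ with multiplicity, put $\psi_k=\psi(a_k)$, and define
$$b_k=\frac{\psi-\psi_k}{\psi+\bar\psi_k},\qquad b=\prod_{k=1}^pb_k.$$
The function $b$ is analytic near the numerical range and vanishes at each eigenvalue to at least its multiplicity. Hence $b(A)=0$.

On $\Omega$ we have $|b_k|\le1$ and
$$|\psi|\,|1-b_k|=\frac{2|\psi|\operatorname{Re}\psi_k}{|\psi+\bar\psi_k|}\le2\operatorname{Re}\psi_k\Big(1+\frac{|\psi_k|}{\operatorname{Re}\psi_k}\Big)\le4|\psi_k|.$$
Thus $|1-b|\le\min\{2,\ 4\sum_k|\psi_k|/|\psi|\}$. Bounding the minimum by a weighted geometric mean gives
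$$|z(1-b(z))|\le2^{1-\beta}\Big(4\sum_k|\psi_k|\Big)^\beta\le4p^\beta\big(\sqrt{\rho(A)}+q\big)^2.$$
Apply the Crouzeix–Palencia theorem to $F(z)=z(1-b(z))$, for which $F(A)=A$. □

Proof of the upper bounds in Theorems 2 and 3: We have $\rho(A)\le2/(1-\rho_X)$. Lemmas 2 and 3 therefore give
$$\frac1\lambda\le\frac{Cp^\beta}{1-\rho_X},\qquad C=10(\sqrt2+q)^2.$$
By (3), $\tilde\lambda\ge\lambda$. Applying Lemma 2 to the reduction yields
$$\rho_{\tilde X}^2\le\|\tilde T\|^2\le1-\frac{1-\rho_X}{Cm^2p^\beta}.\tag{7}$$
Hence $\Phi_G(p)\le2Cm^2p^\beta$. For the complete graph, $\kappa=2$ and $\alpha\ge\pi/6$. We may then take $q=8$, which gives $C<900$. □

## GAUSSIAN WORST CASES

Any matrices $L>0$ and $H_j\ge\tilde H_j\ge0$ arise from a linear Gaussian model. Take independent vectors
$$Y\sim N(L^{1/2}\theta,I),\qquad\tilde Z_j\sim N(\tilde H_j^{1/2}E_j'\theta,I),\qquad Z_j\sim N\big((H_j-\tilde H_j)^{1/2}E_j'\theta,I\big),$$
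and set $\tilde X_j=(Y,\tilde Z_j)$ and $X_j=(Y,\tilde Z_j,Z_j)$. Both families are admissible and regular, and $\tilde X$ is a reduction of $X$. An auxiliary vector can be omitted if its information is zero, and replaced by a scalar if its information has rank one.

In particular, let $0\le\tilde M_j\le M_j\le I$ be real matrices, and let $0<t<1$. Take $L=I$, let every index set be full, and put $H_j=(I-tM_j)^{-1}-I$, with $\tilde H_j$ defined likewise. The factors in (2) are then $tM_j$ and $t\tilde M_j$. Letting $t\to1$ shows that
$$\Phi_m(p)\ge\frac{1-\rho(M_m\cdots M_1)}{1-\rho(\tilde M_m\cdots\tilde M_1)}\tag{8}$$
whenever the denominator is positive.

For example, let $M_1$ and $M_3$ project the plane onto lines at angles $0^\circ$ and $60^\circ$. Replacing $M_2=I$ by the projection onto the line at $30^\circ$ raises the spectral radius from $1/4$ to $3/8$. The sharp bounds require larger constructions.

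Call a real square matrix $N$ *sectorial* if its numerical range lies in $\{|\arg z|\le\alpha\}\cup\{0\}$. This property is preserved by sums, direct sums, transposition, and the maps $N\mapsto C'NC$ with $C$ real. A sectorial matrix can be written as
$$N=e^{i\alpha}P+e^{-i\alpha}\bar P,\qquad P=\frac{N+N'}{4\cos\alpha}-i\,\frac{N-N'}{4\sin\alpha}\ \ge0.\tag{9}$$
Both constructions start from a fractional difference matrix. For $n\ge1$, put $\varepsilon\triangleq(\pi/n)^\beta$.

**Lemma 4:** *There are a lower triangular sectorial $n\times n$ matrix $N_0$ with unit diagonal and a real unit vector $x$ such that $\|N_0x\|\le\varepsilon$ and $\|N_0'x\|\le\varepsilon$.*

Proof: Let $N_0$ be the lower triangular Toeplitz matrix formed from the Taylor coefficients of $(1-\zeta)^\beta$. Write $\xi(\zeta)=\sum_k\xi_k\zeta^k$, and integrate over the unit circle with normalized measure. Then
$$\xi^*N_0\xi=\int(1-\zeta)^\beta|\xi(\zeta)|^2.$$
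The argument of $(1-\zeta)^\beta$ is at most $\beta\pi/2=\alpha$ in absolute value, so $N_0$ is sectorial.

Take $x_k$ proportional to $\sin(\pi k/(n+1))$. By the inequalities of Bessel and Jensen, both $\|N_0x\|^2$ and $\|N_0'x\|^2$ are at most
$$\int|1-\zeta|^{2\beta}|x(\zeta)|^2\le\Big(\int|1-\zeta|^2|x(\zeta)|^2\Big)^\beta=\Big(2\sin\frac\pi{2n+2}\Big)^{2\beta}\le\varepsilon^2.\qquad□$$

The next lemma gains the additional factor $m^2$ while keeping the eigenvalues large.

**Lemma 5:** *Let $\alpha=\pi/2-\pi/m$ with $m\ge3$. There are a sectorial $2n\times2n$ matrix $N$, all of whose eigenvalues equal $1+4\varepsilon$, and a real unit vector $v$ such that*
$$0<v'Nv\le\frac{7\pi^2\varepsilon}{2m^2}.$$

Proof: Let $g=(N_0-N_0')x/2$, so that $g\perp x$ and $\|g\|\le\varepsilon$. Let $R$ be twice the strictly lower triangular part of $xg'-gx'$. Its Frobenius norm is $2\|g\|\le2\varepsilon$, and $(R-R')x/2=-g$. Since $\alpha\ge\pi/6$, the matrix $R+4\varepsilon I$ is sectorial. Therefore
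$$N_1=N_0+R+4\varepsilon I$$
is sectorial and lower triangular, with diagonal entries $1+4\varepsilon$. It satisfies $N_1x=N_1'x$, and $\mu\triangleq x'N_1x$ lies in $[2\varepsilon,7\varepsilon]$.

Put $c=N_1x/\sqrt\mu$. For a complex vector $\xi$ and $\tau=c'\xi/\sqrt\mu$, expansion gives
$$\xi^*(N_1-cc')\xi=(\xi-\tau x)^*N_1(\xi-\tau x).$$
So $N_1-cc'$ is sectorial. Define
$$Q=\begin{bmatrix}1&0\\-2\sin\alpha&1\end{bmatrix},\qquad N=I_2\otimes(N_1-cc')+Q\otimes cc'=\begin{bmatrix}N_1&0\\-2\sin\alpha\;cc'&N_1\end{bmatrix}.$$
The numerical range of $Q$ lies in the disk with center $1$ and radius $\sin\alpha$. Hence $Q$ is sectorial, and so is $N$. Being triangular, $N$ has the stated eigenvalues. For $v=(x',x')'/\sqrt2$,
$$v'Nv=\mu(1-\sin\alpha)=\mu\big(1-\cos(\pi/m)\big),$$
which satisfies the stated bounds. □

Proof of the lower bound in Theorem 2: Let $n=\lfloor p/4\rfloor\ge p/7$. Take $N$ and $v$ from Lemma 5, and $P$ from (9). Choose a square matrix $Z$ with $\frac m2\sin(\pi/m)Z^*Z=P$. With $\omega=e^{2\pi i/m}$, define the real matrices
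$$C_j=\tfrac12(\omega^jZ+\omega^{-j}\bar Z),\qquad 0\le j\le m.$$
Since $\sum_{j=1}^m\omega^{2j}=0$ and $1-\omega^{-1}=2\sin(\pi/m)e^{i\alpha}$,
$$\sum_{j=1}^mC_j'(C_j-C_{j-1})=e^{i\alpha}P+e^{-i\alpha}\bar P=N.\tag{10}$$

For small $\delta>0$, let $M_j=J_jJ_j'$, where
$$J_j=\begin{bmatrix}I\\\delta C_j\end{bmatrix}(I+\delta^2C_j'C_j)^{-1/2}.$$
These are orthogonal projections on $\mathbb R^{4n}$, which we extend by zero to $\mathbb R^p$. Since $J_0=J_m$, the nonzero eigenvalues of $M_m\cdots M_1$ are those of $(J_m'J_{m-1})\cdots(J_1'J_0)$. Now
$$J_j'J_{j-1}=I+\delta^2\big(C_j'C_{j-1}-\tfrac12C_j'C_j-\tfrac12C_{j-1}'C_{j-1}\big)+O(\delta^4).$$
By (10), the product is $I-\delta^2(N+O(\delta^2))$. Continuity of eigenvalues gives
$$1-\rho(M_m\cdots M_1)=\delta^2(1+4\varepsilon+o(1)).$$

Let $\tilde M_j$ project onto the line spanned by $(v',\delta(C_jv)')'$. This line lies in the range of $M_j$, so $\tilde M_j\le M_j$. The same calculation, with $C_jv$ in place of $C_j$, gives
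$$1-\rho(\tilde M_m\cdots\tilde M_1)=\delta^2(v'Nv+o(1)).$$
Let $\delta\to0$ in (8). Since $\varepsilon\le7\pi p^{-\beta}$,
$$\Phi_m(p)\ge\frac{2m^2}{7\pi^2\varepsilon}\ge\frac{2m^2p^\beta}{49\pi^3}\ge\frac{m^2p^\beta}{800}.\qquad□$$

We now return to a general graph $G$. Here the two algorithms are to differ by one hidden scalar, so we need a rank-one perturbation that moves the spectrum far.

**Lemma 6:** *There are real $n\times n$ matrices $B,\tilde B$ and a number $\eta>0$ such that:*

1. *all eigenvalues of $B$ equal $1/(1+2\varepsilon)$;*
2. *$B-\tilde B$ is symmetric, nonnegative definite, and of rank at most one;*
3. *$\tilde B-\eta I$ is sectorial, and $\rho(\tilde B)\ge1/(36\varepsilon)$.*

Proof: Let $B=(N_0+2\varepsilon I)^{-1}$. Then $B=B'N_0'B+2\varepsilon B'B$, and Lemma 4 gives $\|B\|\ge1/(3\varepsilon)$. Let $u$ be a leading eigenvector of $B'B$, scaled so that
$$\|u\|^2=\varepsilon\|B\|^2\ge1/(9\varepsilon).$$
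Then $uu'\le\varepsilon B'B$. With $\eta=\varepsilon\lambda_{\min}(B'B)$, the matrix $B-tuu'-\eta I$ is sectorial for every $t\in[0,1]$.

Choose $t\in[0,1]$ to maximize the spectral radius of $B-tuu'$. Call this matrix $\tilde B$, and put $r=\rho(\tilde B)\ge\rho(B)>0$. For $|z|>r$, let $g(z)=u'(zI-B)^{-1}u$. For every $t\in[0,1]$,
$$0\ne\det(zI-B+tuu')=(1+tg(z))\det(zI-B).$$
Thus $1+g(z)$ avoids $(-\infty,0]$. It follows that
$$F(\zeta)=\sqrt{1+g(r/\zeta)}=1+\frac{\|u\|^2}{2r}\zeta+\cdots$$
is analytic with positive real part in the unit disk. Carathéodory's inequality $|F'(0)|\le2\operatorname{Re}F(0)$ gives $r\ge\|u\|^2/4$. □

Proof of the lower bound in Theorem 3: Let $n=\lfloor p/m\rfloor$, and use $m$ disjoint blocks of $n$ parameters. Any remaining parameters are added to $S_1$, uncoupled and with no hidden information. They contribute only zero eigenvalues to $T$ and $\tilde T$, so we may ignore them.

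Let $\Gamma$ attain (4), and write $\tilde B-\eta I=e^{i\alpha}P+e^{-i\alpha}\bar P$ as in (9). Define
$$L_0=\cos\alpha\,(\Gamma\otimes P+\bar\Gamma\otimes\bar P)+\frac{\eta}{\operatorname{tr}\Lambda}\Lambda\otimes I_n,\qquad L=L_0+\frac\delta mI.$$
The matrix $L_0$ is real and nonnegative definite, and it has pattern $G$. Its null space is exactly the range of $U=\mathbf 1\otimes I_n$. Hence $L>0$ for $\delta>0$, and $\delta L^{-1}\to UU'$ as $\delta\to0$.

Let the superscript $\sharp$ denote reversal of the signs of all blocks above the diagonal. Since $\operatorname{tr}\Gamma+is(\Gamma)=e^{i\alpha}/\cos\alpha$, we have $U'L_0^\sharp U=\tilde B$. Choose
$$\tilde H_1=\dots=\tilde H_m=0,\qquad H_1=\tfrac12(B-\tilde B),\qquad H_2=\dots=H_m=0.$$
The corresponding Gaussian model has the form asserted in the theorem.

Let $H$ be block diagonal with blocks $H_j$, and let $L_-=(L+L^\sharp)/2$ be the block lower triangular part of $L$. For disjoint blocks, the increment $u$ over one iteration solves $(L_-+H)u=-L(\theta-\hat\theta)$. So $T$ is similar to $I-(L_-+H)^{-1}L$, and $A$ is similar to $L^{-1}(L^\sharp+2H)$.

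The eigenvalues of $\delta A$ therefore tend to those of $UU'(L_0^\sharp+2H)$. These consist of zeros together with the eigenvalues of $U'(L_0^\sharp+2H)U=B$. In the same way, $\delta\rho(\tilde A)\to\rho(\tilde B)$, and so
$$1-\rho_{\tilde X}\le2/\rho(\tilde A)\le\delta(72\varepsilon+o(1)).\tag{11}$$

Each eigenvalue $a$ of $A$ corresponds to the eigenvalue $z=(a-1)/(a+1)$ of $T$, and
$$1-|z|^2=\frac{4\operatorname{Re}a}{|a+1|^2}.$$
If $\delta a\to1/(1+2\varepsilon)$, then $(1-|z|^2)/\delta\to4(1+2\varepsilon)$.

Otherwise $\delta a\to0$. Any Gram matrix in (6) satisfies $|s(\Gamma)|\le(m-1)\operatorname{tr}\Gamma$ and $1\le m\operatorname{tr}\Gamma$, so $|a+1|\le2m\operatorname{Re}a$. In this case
$$\frac{1-|z|^2}{\delta}\ge\frac2{m\delta|a+1|}\to\infty.$$
Together the two cases give $1-\rho_X\ge(1-\rho_X^2)/2\ge\delta(2+o(1))$. Combining this with (11) and $n\ge p/(2m)$,
$$\Phi_G(p)\ge\frac1{36\varepsilon}\ge\frac{(p/m)^\beta}{72\pi}\ge\frac{(p/m)^\beta}{230}.\qquad□$$

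## GAUSSIAN NON-ASYMPTOTICS

Does the asymptotic rate for $X$ say anything about the early iterations for $\tilde X$? Suppose that each pair $(Y,\tilde X_j)$ is jointly Gaussian, with mean linear in $\theta$ and fixed covariance. Let $\tilde\theta^k$ denote the estimate after $k$ iterations using $\tilde X$.

**Theorem 4:** *For such a model with $m\ge3$, every initial estimate, and every $k\ge0$,*
$$\ell(\hat\theta)-\ell(\tilde\theta^{k+1})\le\Big(1-\frac{1-\rho_X}{900\,m^2p^{1-2/m}}\Big)\big(\ell(\hat\theta)-\ell(\tilde\theta^k)\big).$$
*For each $m\ge3$ and $p\ge4$, the statement becomes false if $900$ is replaced by a positive constant smaller than $1/1600$.*

Proof: The objective (1) is quadratic, so $e^k=L^{1/2}(\tilde\theta^k-\hat\theta)$ satisfies $e^{k+1}=\tilde Te^k$ exactly. Also $\ell(\hat\theta)-\ell(\tilde\theta^k)=\|e^k\|^2/2$. The inequality is therefore (7).

If it held with a constant $c$ in place of $900$, then $(1-\rho_X)/(1-\rho_{\tilde X})\le2cm^2p^{1-2/m}$ for all these models. The Gaussian examples used for Theorem 2 force $c\ge1/1600$. □

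One cannot ask instead that the reduction have the higher likelihood from every starting point, even when $m=1$. Take $L=I$ and
$$M_1=\frac13\begin{bmatrix}2&1\\1&1\end{bmatrix},\qquad\tilde M_1=\frac13\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad e^0=\begin{bmatrix}2\\-3\end{bmatrix}.$$
Then $0\le\tilde M_1\le M_1<I$, but $\|\tilde M_1e^0\|^2=4/9$ exceeds $\|M_1e^0\|^2=2/9$. Thus [2, Theorem 4] requires an additional hypothesis, such as commutativity of the two matrices.

We have shown that, among connected coupling graphs, the data-processing principle for SAGE holds exactly for the consistently ordered ones, and that (4) determines the worst-case power of the dimension for all the others. The numerical constants have not been optimized. The sharpness of the factor $m^2$ in Theorem 2 uses overlapping index sets. For disjoint sets we have determined the exponent of $p$, but not the best dependence on $m$.
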